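# For How Many Populations Is a Time-varying Target Hard? A Khintchine–Jarník Law for Regret in Demand Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregator that calls on residential users to meet a load reduction target has to learn how likely each user is to respond. Li, Hu and Li modeled this task as a combinatorial bandit. They proved that their algorithm CUCB-Avg has regret $O(\log T)$ for a fixed target and $O(\sqrt{T\log T})$ for time-varying targets. We ask for how many response profiles $p\in[0,1]^n$ a given target sequence is really harder than a fixed target. For nondecreasing $\psi$ with $\sum_t 1/(t\psi(t))<\infty$, we show that CUCB-Avg has regret $o(\psi(T))$ for every target sequence and almost every profile. If the series diverges, one sequence defeats every algorithm at almost every profile. The boundary therefore lies near $\log T\log\log T$. The profiles with regret exponent $\gamma$ have Hausdorff dimension at most $n-2\gamma$, and no algorithm can improve on this. Finally, if the targets react to past responses, every algorithm can be forced to regret of order $\sqrt T$ outside a set of dimension $n-1$, and CUCB-Avg attains this rate.

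## 1 Introduction

In residential demand response (DR), the requested load reduction changes from one event to the next, while the users' response probabilities are unknown. A guarantee for a learning scheme should therefore cover irregular sequences of targets, preferably without a statistical model for them.

Li, Hu and Li (2020), cited below as LHL, studied the selection of a subset of $n$ Bernoulli users whose total response tracks a target in mean square. Their regret bound for CUCB-Avg grows from $O(\log T)$ to $O(\sqrt{T\log T})$ once the target may vary. The reason is that the optimal number of users jumps at $n-1$ thresholds, and the target may stay closer to a threshold than the current estimation error.

These thresholds are determined by the population of users, whereas the targets come from weather and load. One sequence cannot stay close to the thresholds of all populations at once. This raises the question that we study: *given a target sequence, how large is the set of populations on which it causes a given rate of regret?*

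### 1.1 Our Contributions

We answer the question with a convergence criterion, for Lebesgue measure and for the Hausdorff measures of dimension between $n-1$ and $n$ (Theorem 1). The upper bound holds for the unmodified CUCB-Avg, and the lower bound holds for all algorithms. In particular, for every target sequence and almost every profile, the regret is $o(\log T(\log\log T)^{1+\varepsilon})$, and $\varepsilon$ cannot be removed. We then determine the dimension of the set of profiles with each regret exponent (Theorem 2).

These results need the targets to be exogenous. For targets set in closed loop, we show that the optimal rate is $\sqrt T$ at almost every profile (Theorem 3). The matching upper bound holds at every profile and replaces the leading term $n^2\sqrt{T\log T}$ of LHL by $2n\sqrt T$.

### 1.2 Related Work

*Learning-based demand response.* To our knowledge, the bound of LHL is the best available for this model with time-varying targets. Chen, Nie and Li (2020) prove $O(\sqrt T\log T)$ Bayesian regret for a contextual, budgeted variant and test the tracking objective numerically. Lesage-Landry and Taylor (2017) track setpoints by online convex optimization. Li, Wang and Zhang (2017) obtain logarithmic regret under time-varying requirements in a pricing problem, where the decision is continuous.

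*Bandits with covariates.* Near one threshold, our problem resembles the one-armed bandit of Woodroofe (1979). The closest analysis is that of Goldenshluger and Zeevi (2009). They assume i.i.d. covariates with mass $O(r^s)$ within distance $r$ of the decision boundary, and obtain regret of order $T^{(1-s)/2}$ for $s<1$ and $\log T$ for $s=1$. Our Lemma 4 is this margin computation with the roles reversed: the covariates are arbitrary, and the condition is placed on a measure over the parameter. Lai (1987) and Atsidakou et al. (2023) obtain polylogarithmic Bayes regret by averaging over the parameter.

*Exceptional sets.* Statements valid off a null set of parameters go back to Le Cam's theorem on superefficiency (see Vovk, 2009) and to Cover (1973). The form of Theorem 1 is borrowed from the theorems of Khintchine and Jarník on approximation by rationals. We also borrow tools from that area: the mass transference principle of Beresnevich and Velani (2006), its combination with slicing, and a density argument of Cassels and Gallagher. We know of no earlier law of this kind for regret.

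**Notations.** We write $[k]=\{1,\dots,k\}$, $[0]=\emptyset$ and $x_+=\max(x,0)$. The symbols $\mathcal H^d$ and $\dim$ denote Hausdorff measure and dimension. On $\mathbb R^n$, $\mathcal H^n$ is a multiple of Lebesgue measure. A set is *residual* if it contains a countable intersection of dense open sets.

## 2 Problem Formulation

There are $n\ge2$ users with an unknown profile $p\in[0,1]^n$ and independent responses $X_{t,i}\sim\mathrm{Bern}(p_i)$. In round $t$ a target $D_t\in(0,\bar D]$ is announced. The aggregator selects $S_t\subseteq[n]$, observes $X_{t,i}$ for $i\in S_t$, and pays $(\sum_{i\in S_t}X_{t,i}-D_t)^2$.

We work with the shifted target $c_t=D_t-1/2$. The expected cost of a set $S$ is $F_p(S,c_t)+c_t+1/4$, where
$$F_p(S,c)=\Big(\sum_{i\in S}p_i-c\Big)^2-\sum_{i\in S}p_i^2 .$$
The gap $r_p(S,c)=F_p(S,c)-\min_{S'}F_p(S',c)$ is at most $\bar M=\max(\bar D^2,n^2)$. The regret is
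$$\mathrm{Regret}_p(T)=\mathbb E_p\sum_{t=1}^T r_p(S_t,c_t).$$

A *target sequence* is any fixed bounded sequence of positive targets. For such a sequence, $\mathrm{Regret}_p(T)$ is continuous in $p$. A *closed-loop rule* computes $D_t$ from the selections and responses observed before round $t$.

In our lower bounds, an algorithm may randomize, may know the sequence or rule in advance, and may see the past responses of unselected users. Let $p,q\in[g,1-g]^n$, and let $V\in[0,1]$ be determined by the first $T$ rounds. Pinsker's inequality and the bound $\mathrm{KL}(p_i,q_i)\le(p_i-q_i)^2/(q_i(1-q_i))$ give
$$|\mathbb E_pV-\mathbb E_qV|\le \sqrt T\,\|p-q\|_2/g. \tag{1}$$

Let $\Omega$ be the set of profiles for which $0,p_1,\dots,p_n,1$ are distinct, and let $g(p)$ be the least distance between two of these numbers. The complement of $\Omega$ in $[0,1]^n$ has dimension $n-1$.

## 3 Offline Optimization and CUCB-Avg

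This section recalls the two algorithms of LHL and adds one lemma about each. In all proofs the users are labeled so that $p_1\ge\dots\ge p_n$.

### 3.1 Offline Optimization

Let $P_k=P_k(p)$ be the sum of the $k$ largest probabilities, with $P_0=0$. We call $P_1,\dots,P_{n-1}$ the *thresholds*. LHL (Section 3.1) prove that $F_p(\cdot,c)$ is minimized by $[k]$, where $k\ge0$ is the least index with $P_k>c$, or $k=n$ if there is none. For $j\notin S$ we have
$$F_p(S\cup\{j\},c)-F_p(S,c)=2p_j\Big(\sum_{i\in S}p_i-c\Big). \tag{2}$$
The following quantitative version of their result is proved in Appendix A.

**Lemma 1.** *If $p\in\Omega$, $k\in[n]$, $c\in[P_{k-1},P_k]$ and $S\ne[k]$, then*
$$r_p(S,c)\ge 2g(p)^2\min(c-P_{k-1},\,P_k-c).$$

### 3.2 CUCB-Avg

Let $T_i(t)$ be the number of selections of user $i$ up to round $t$, and let $\bar p_i(t)$ be the average of the observed responses. Fix $\alpha>2$. CUCB-Avg first spends at most $n$ rounds selecting every user at least once. In each later round it ranks the users as $\sigma(1),\dots,\sigma(n)$ in nonincreasing order of
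$$U_i(t)=\min\Big(\bar p_i(t-1)+\sqrt{\tfrac{\alpha\log t}{2T_i(t-1)}},\,1\Big).$$
It selects the first $k_t$ of them, where $k_t$ is the least $k\ge0$ with $\hat P_k:=\sum_{i\le k}\bar p_{\sigma(i)}(t-1)>c_t$, or $n$ if there is none.

As usual, we may draw the successive observed responses of user $i$ in advance as an i.i.d. sequence. Let $\bar Y_{i,m}$ be the average of its first $m$ terms, so that $\bar p_i(t)=\bar Y_{i,T_i(t)}$.

Following LHL, put $\epsilon_1=\min(\Delta/2,\beta/n)$. Here $\Delta$ is the least positive difference between two coordinates of $p$, $\beta$ is the least positive coordinate, and an empty minimum equals $1$. Fix $T\ge2$ and $0<\epsilon\le\epsilon_1$. Call a round $t\le T$ *regular* if it follows the initialization and
$$|\bar p_i(t-1)-p_i|<\sqrt{\tfrac{\alpha\log t}{2T_i(t-1)}}\ \ \forall i\in[n],\qquad T_i(t-1)>\tfrac{\alpha\log T}{2\epsilon^2}\ \ \forall i\in S_t .$$

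By Hoeffding's inequality and a union bound over $i$ and $T_i(t-1)$, the first condition fails in round $t\ge2$ with probability at most $2nt^{1-\alpha}$. Each user violates the second condition at most $\alpha\log T/(2\epsilon^2)$ times after the initialization. So, as in LHL, the number $Z$ of irregular rounds up to $T$ satisfies
$$\mathbb E Z\le n+\frac{2n}{\alpha-2}+\frac{\alpha n\log T}{2\epsilon^2}. \tag{3}$$

This bound and the next lemma, proved in Appendix B, also hold under closed-loop rules.

**Lemma 2.** *In a regular round the following hold.*

*(a) $p_{\sigma(i)}=p_i$ for all $i\le k_t$.*

*(b) If $r_p(S_t,c_t)>0$, there is $k\in[n-1]$ with $k\le k_t$ such that*
$$\tfrac12 r_p(S_t,c_t)\le|c_t-P_k|\le\sum_{i\le k}|\bar p_{\sigma(i)}(t-1)-p_{\sigma(i)}|\le n\epsilon .$$

*(c) If $p\in\Omega$, $k\in[n-1]$ and $c_t\ge P_k-2\epsilon_1$, then $[k]\subseteq S_t$.*

## 4 Regret Analysis

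Throughout this section the targets form a fixed sequence.

### 4.1 The Main Results

For a bounded open interval $I\subset(0,\infty)$, let $\Omega_I$ be the open set of profiles in $\Omega$ with a threshold in $I$. In particular $\Omega_{(0,n)}=\Omega$. For $0<s\le1$, call a set $W$ *$s$-full in $\Omega_I$* if
$$\mathcal H^{n-1+s}(W\cap U)=\mathcal H^{n-1+s}(U)\quad\text{for every open }U\subseteq\Omega_I .$$
For $s=1$, this means that $W$ contains almost all of $\Omega_I$. For $s<1$, it means that $W$ has infinite $\mathcal H^{n-1+s}$ measure in every nonempty open subset.

**Theorem 1.** *Let $0<s\le1$, let $\psi:\mathbb N\to(0,\infty)$ be nondecreasing, and put*
$$\Sigma_s(\psi)=\sum_{t\ge1}\frac{1}{t^{(1+s)/2}\,\psi(t)} .$$

*(i) If $\Sigma_s(\psi)<\infty$, then for every target sequence, CUCB-Avg satisfies $\mathrm{Regret}_p(T)=o(\psi(T))$ for all $p$ outside a set of $\mathcal H^{n-1+s}$ measure zero.*

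*(ii) If $\Sigma_s(\psi)=\infty$, then for every $I$ there is a target sequence with all $c_t\in I$ such that, for every algorithm, the set*
$$\Big\{p:\ \limsup_{T\to\infty}\mathrm{Regret}_p(T)/\psi(T)=\infty\Big\}$$
*is $s$-full in $\Omega_I$.*

Define the regret exponent $\kappa(p)=\limsup_{T}\log(1+\mathrm{Regret}_p(T))/\log T$.

**Theorem 2.** *(i) For every target sequence, CUCB-Avg satisfies $\kappa\le1/2$ everywhere, and $\dim\{\kappa\ge\gamma\}\le n-2\gamma$ for all $\gamma\in(0,1/2]$.*

*(ii) There is one target sequence under which every algorithm has $\dim\{\kappa\ge\gamma\}\ge n-2\gamma$ for all $\gamma\in(0,1/2]$, and has $\limsup_T\mathrm{Regret}_p(T)/\sqrt T>0$ on a residual set of profiles. Under this sequence, CUCB-Avg satisfies*
$$\dim\{p:\kappa(p)=\gamma\}=n-2\gamma\qquad\text{for all }\gamma\in(0,1/2].$$

The proof of Theorem 1 also gives a finite-horizon statement (Appendix C).

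**Proposition 1.** *For fixed $\alpha$ and any $\eta\in(0,1)$ there is a constant $C$, polynomial in $n$, $\bar D$ and $1/\eta$, with the following property. For every target sequence and every $T\ge2$, the profiles on which CUCB-Avg has $\mathrm{Regret}_p(T)>C\log T$ have volume at most $\eta$.*

**Dependence on $T$.** For $s=1$, the series converges for $\psi=\log T(\log\log T)^{1+\varepsilon}$ and diverges for $\psi=\log T\log\log T$. By Proposition 1, at any single horizon most profiles have regret $O(\log T)$. The extra factor arises because the small bad set can move with $T$ and visit almost every profile infinitely often.

**Role of the series.** The following picture motivates the criterion. At time $t$, a threshold is known to accuracy about $t^{-1/2}$. To cause regret $\psi(t)$, the target must stay that close to it for $\psi(t)\sqrt t$ rounds, so it can move at speed at most $1/(t\psi(t))$. Thus $\Sigma_1(\psi)$ is the total distance that a harmful target can travel.

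**Role of the reliability objective.** Part (i) relies on Lemma 2(c): a target near $P_k$ makes the algorithm sample the users that determine $P_k$. The analogous statement fails for general contextual bandits. Take actions $\pm x_t$ with $x_t=1/(\sqrt t\log(t+1))$, mean rewards $\pm\theta x_t$ and standard Gaussian noise. Since $\sum x_t^2<\infty$, the parameters $\theta\neq0$ and $-\theta$ are never reliably distinguished, and their regrets sum to order $\sqrt T/\log T$.

**Scope.** The exceptional set depends on the sequence, and the time at which the asymptotic rate sets in depends on $p$. The results do not address horizons that are short compared with $n$.

### 4.2 Proof of Theorem 1(i)

**Proof outline:** We bound the regret by deterministic functions of the thresholds, with time measured by the number of visits of the target to a neighborhood of each threshold (Lemma 3). These functions are small on average under every measure of dimension $s$ (Lemma 4). Frostman's lemma then shows that the exceptional set is null.

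**Proof details:** Let $h\in\{1/2,1/4,\dots\}$. For $x\in[0,n]$, put $l=\lfloor x/h\rfloor$ and $J_h(x)=[(l-1)h,(l+2)h]$. Then
$$[x-h,x+h]\subseteq J_h(x)\subseteq[x-2h,x+2h].$$
For an interval $J$, let $c^J_j$ be the $j$th term of $(c_t)$ that lies in $J$. With $J=J_h(x)$, define
$$\varphi_{h,j}(x)=|c^J_j-x|\,\exp\big(-j(c^J_j-x)^2/n^2\big).$$
Set $\varphi_{h,j}(x)=0$ if fewer than $j$ terms lie in $J$.

**Lemma 3.** *There is $C_0$, polynomial in $n$ and $\bar D$ for fixed $\alpha$, such that for $p\in\Omega$, $h\le\epsilon_1$ and $T\ge2$,*
$$\mathrm{Regret}_p(T)\le C_0h^{-2}\log T+4n\sum_{k=1}^{n-1}\sum_{j=1}^T\varphi_{h,j}(P_k).$$

*Proof.* Take $\epsilon=h/n$. The irregular rounds cost at most $\bar MZ$. Charge each regular round with positive gap to an index $k$ given by Lemma 2(b). Such a round costs at most $2|c_t-P_k|\le2h\le1$. It is the $j$th visit of the sequence to $J=J_h(P_k)$ for some $j\le T$. The rounds with $j\le2Z+1$ cost at most $n(2Z+1)$ in total. By (3), these two contributions have expectation at most $C_0h^{-2}\log T$.

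Now let $j\ge2Z+2$. At least $j-1-Z\ge j/2$ earlier visits to $J$ were regular, and each of them selected all of $[k]$ by Lemma 2(c). Put $u=|c^J_j-P_k|/n$, which is not random. By Lemma 2(a) and (b), the event
$$A_{k,j}=\big\{|\bar Y_{i,m}-p_i|\ge u\ \text{ for some }i\le k\text{ and some }m\ge j/2\big\}$$
occurs.

By Hoeffding's lemma, $\exp(\pm4um(\bar Y_{i,m}-p_i)-2u^2m)$ is a supermartingale in $m$ with initial value $1$. On $A_{k,j}$, one of these $2k$ supermartingales reaches $e^{ju^2}$. Ville's maximal inequality gives $\mathbb P(A_{k,j})\le2ne^{-ju^2}$. The expected cost of the pair $(k,j)$ is therefore at most $2|c^J_j-P_k|\cdot2ne^{-ju^2}=4n\varphi_{h,j}(P_k)$. ∎

**Lemma 4.** *Let $\mu$ be a Borel measure on $[0,n]$ with $\mu([x-r,x+r])\le r^s$ for all $x\in\mathbb R$ and $r>0$. Then*
$$\int\varphi_{h,j}\,d\mu\le6n^3h^{-1}j^{-(1+s)/2}.$$

*Proof.* The interval $J_h(x)$ takes at most $2n/h$ values. Fix one value $J$, and put $c=c^J_j$ and $\rho=n/\sqrt j$. For $l\ge1$, the points with $(l-1)\rho\le|x-c|\le l\rho$ contribute at most $(l\rho)^{1+s}e^{-(l-1)^2}$. Finally, $\sum_{l\ge1}l^2e^{-(l-1)^2}<3$ and $n^{1+s}\le n^2$. ∎

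Frostman's lemma (Mattila, 1995, Theorem 8.8) states that a Borel set $E\subseteq\mathbb R$ with $\mathcal H^s(E)>0$ carries a nonzero finite measure satisfying $\mu([x-r,x+r])\le r^s$ for all $x$ and $r$. Consider the Borel set
$$E_h=\Big\{x\in[0,n]:\ \sum_j\varphi_{h,j}(x)/\psi(j)=\infty\Big\}.$$
By Lemma 4 and $\Sigma_s(\psi)<\infty$, this sum is integrable under every such measure. So $E_h$ carries none of them, and $\mathcal H^s(E_h)=0$. The countable union $E=\bigcup_hE_h$ is also $\mathcal H^s$-null.

Let $p\in\Omega$ have no threshold in $E$, and choose $h\le\epsilon_1$. Since $\sum_t1/(t\psi(t))\le\Sigma_s(\psi)<\infty$, we have $\psi\to\infty$. Kronecker's lemma then gives
$$\sum_{t\le T}1/t=o(\psi(T)),\qquad\sum_{j\le T}\varphi_{h,j}(P_k)=o(\psi(T))\quad\text{for }k\in[n-1].$$
By Lemma 3, $\mathrm{Regret}_p(T)=o(\psi(T))$.

It remains to measure the excluded profiles. The complement of $\Omega$ is $\mathcal H^{n-1+s}$-null. Every other excluded profile has $\sum_{i\in S}p_i\in E$ for some nonempty $S$. For each $S$, these profiles lie in an invertible linear image of $E\times[0,1]^{n-1}$. Cover $E$ by intervals of lengths $r_l$ with $\sum r_l^s$ arbitrarily small, and cover the slab over each interval by $\lceil1/r_l\rceil^{n-1}$ cubes of side $r_l$. This shows that $\mathcal H^{n-1+s}(E\times[0,1]^{n-1})=0$. ∎

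### 4.3 Proof of Theorem 1(ii)

**Proof outline:** Holding the target constant forces regret on a short interval of profiles next to it (Lemma 5). The algorithm can influence only the side on which this interval lies. Mass transference turns many such intervals into an $s$-full set (Lemma 6), and divergence of the series leaves enough rounds to produce them.

**Proof details:** A *plateau* is a triple $(x,N,\tau)$ such that $c_t=x$ in at least $N\ge1$ rounds $t\le\tau$.

A *box* is an open axis-parallel cube $Q$, with closure in $\Omega$, on which $P_k\in I$ for one fixed $k\in[n-1]$. Every open subset of $\Omega_I$ is a countable union of boxes. On a box the order of the coordinates is constant, and $g(p)\ge g$ for some $g>0$.

A *segment* of $Q$ is obtained by fixing $p_2,\dots,p_n$ and varying $p_1$. We parametrize it isometrically as $p(y)$, where $y=P_k$ ranges over an open interval $K\subseteq I$.

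**Lemma 5.** *Let $(x,N,\tau)$ be a plateau and $\delta=g/(4\sqrt\tau)$, and suppose that $[x-\delta,x+\delta]\subset K$. For any algorithm, the inequality*
$$\mathrm{Regret}_{p(y)}(\tau)\ge g^3N/(16\sqrt\tau)$$
*holds for all $y\in[x-\delta,x-\delta/2]$ or for all $y\in[x+\delta/2,x+\delta]$.*

*Proof.* Let $V$ be the fraction of $N$ fixed plateau rounds in which $S_t=[k]$. By (1), $|\mathbb E_{p(y)}V-\mathbb E_{p(x)}V|\le1/4$ whenever $|y-x|\le\delta$.

Suppose $\mathbb E_{p(x)}V\ge1/2$, and take $y$ in the left interval. Under $p(y)$ we have $x-P_k\ge\delta/2$ and $P_{k+1}-x\ge g-\delta\ge\delta/2$. By Lemma 1 with index $k+1$, selecting $[k]$ costs at least $g^2\delta$. Also $\mathbb E_{p(y)}V\ge1/4$.

Otherwise, take $y$ in the right interval. Then $P_k-x\ge\delta/2$ and $x-P_{k-1}\ge\delta/2$. By Lemma 1, every set other than $[k]$ costs at least $g^2\delta$. Also $\mathbb E_{p(y)}(1-V)\ge1/4$.

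In both cases the regret is at least $Ng^2\delta/4$. ∎

We use two published facts. For a closed interval $B$ of radius $\rho$, let $B^s$ be the concentric interval of radius $\rho^s$.

*Mass transference* (Beresnevich and Velani, 2006, Theorem 2). Suppose that the radii of $B_j$ tend to $0$ and that $\limsup B_j^s$ has full Lebesgue measure in $\mathbb R$. Then $\mathcal H^s(K\cap\limsup B_j)=\mathcal H^s(K)$ for every interval $K$. For a given open $K$, full measure in $K$ suffices. Indeed, one can add intervals centered outside $K$, with radii tending to $0$, whose enlargements cover $\mathbb R\setminus K$ infinitely often.

*Slicing* (Mattila, 1995, Theorem 7.7). Let $\pi$ delete the first coordinate. There is a constant $C_n$ such that every $A\subseteq\mathbb R^n$ satisfies $\int^*\mathcal H^s(A\cap\pi^{-1}(z))\,dz\le C_n\mathcal H^{n-1+s}(A)$.

**Lemma 6.** *Let $(x_j,N_j,\tau_j)$ be plateaus with $\tau_j\to\infty$. Suppose that every $y\in I$ satisfies $|y-x_j|\le\tau_j^{-s/2}$ for infinitely many $j$. Then, for any algorithm, the set*
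$$W=\Big\{p:\ \limsup_j\ \mathrm{Regret}_p(\tau_j)\sqrt{\tau_j}/N_j>0\Big\}$$
*is $s$-full in $\Omega_I$.*

*Proof.* The set $W$ is Borel. Fix a box $Q$ and a segment with parameter interval $K$. Whenever Lemma 5 applies to plateau $j$, let $B_j$ be the interval that it provides. The radius of $B_j$ is $g/(16\sqrt{\tau_j})$, and $p(y)\in W$ for all $y\in\limsup B_j$.

Take any $y\in K$ and any large $j$ with $|y-x_j|\le\tau_j^{-s/2}$. Then $B_j$ is defined. Moreover, $B_j^s$ is contained in the interval of radius $3\tau_j^{-s/2}$ around $y$ and fills at least a fraction $g/48$ of it. So, for every $m$, no point of $K$ is a density point of $K\setminus\bigcup_{j\ge m}B_j^s$. By Lebesgue's density theorem these sets are null, and $\limsup B_j^s$ has full measure in $K$.

If $s=1$, Fubini's theorem shows that $W$ contains almost all of $Q$. If $s<1$, mass transference shows that $W$ has infinite $\mathcal H^s$ measure in every segment of $Q$. Slicing then gives $\mathcal H^{n-1+s}(W\cap Q)=\infty$. ∎

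We now build the sequence. *Block* $m$ consists of the rounds $2^{m-1}<t\le2^m$. Put $a_m=2^{m(1-s)/2}/\psi(2^m)$. The terms of $\Sigma_s(\psi)$ with $2^m\le t<2^{m+1}$ sum to at most $a_m$, so $\sum a_m=\infty$. With $\lambda_m=a_1+\dots+a_m$ we have $\lambda_m\to\infty$ and, by the Abel–Dini theorem, $\sum a_m/\lambda_m=\infty$.

Place in block $m$ as many disjoint runs of $\lceil\lambda_m2^{m/2}\psi(2^m)\rceil$ rounds as will fit. For large $m$, their number $\nu_m$ satisfies
$$\nu_m2^{-sm/2}\ge\frac{a_m}{4\lambda_m}-2^{-sm/2}.$$
Number all runs in order of time. Let $N_j$ be the length of run $j$, and let $\tau_j$ be the last round of its block. Then $\sum_j\tau_j^{-s/2}=\infty$.

During run $j$, hold $c_t$ at a value $x_j\in I$ chosen as follows. A sweep begins with $x_j$ within $\tau_j^{-s/2}$ of the left end of $I$. It continues with $x_{j+1}=x_j+\tau_j^{-s/2}$ as long as this point lies in $I$, and then a new sweep begins. In all other rounds, choose $c_t\in I$ arbitrarily.

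Every sweep is finite, and its intervals $[x_j-\tau_j^{-s/2},x_j+\tau_j^{-s/2}]$ cover $I$. Hence Lemma 6 applies. A run in block $m$ has $N_j/\sqrt{\tau_j}\ge\lambda_m\psi(\tau_j)$, so every $p\in W$ has $\limsup_T\mathrm{Regret}_p(T)/\psi(T)=\infty$. ∎

### 4.4 Proof of Theorem 2

(i) The bound $\kappa\le1/2$ follows from Theorem 3(i) below. Given $s\in(1-2\gamma,1]$, choose $\gamma'$ with $(1-s)/2<\gamma'<\gamma$. Theorem 1(i) with $\psi(t)=t^{\gamma'}$ gives $\mathcal H^{n-1+s}(\{\kappa\ge\gamma\})=0$. Now let $s\downarrow1-2\gamma$.

(ii) Take $I=(0,n)$ and define the sequence block by block.

- Along the even $m$, let $s_m$ take every rational value in $(0,1)$ infinitely often. Divide $I$ into $\nu_m=\lceil n2^{s_mm/2}\rceil$ equal parts. In block $m$, hold $c_t$ at the midpoint of each part for $\lfloor2^{m-1}/\nu_m\rfloor$ rounds.
- Along the odd $m$, let $x_m$ take every rational value in $I$ infinitely often. Hold $c_t=x_m$ throughout block $m$.

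In the remaining rounds, choose $c_t\in I$ arbitrarily.

Let $\gamma<1/2$ and $s=1-2\gamma$. Pick a subsequence of large even blocks with $s_m\ge s$ and $s_m\to s$. Their plateaus, with $\tau=2^m$, satisfy the hypothesis of Lemma 6 and have $N/\sqrt\tau=\tau^{\gamma+o(1)}$. Hence $\mathcal H^{n-2\gamma}(\{\kappa\ge\gamma\})=\infty$ for every algorithm. For CUCB-Avg, part (i) shows that $\{\kappa>\gamma\}=\bigcup_l\{\kappa\ge\gamma+1/l\}$ is $\mathcal H^{n-2\gamma}$-null. So $\dim\{\kappa=\gamma\}=n-2\gamma$.

For $\gamma=1/2$, fix a box $Q$ and consider the open sets
$$O_l=\{p\in Q:\ \mathrm{Regret}_p(T)>g^3\sqrt T/33\ \text{ for some }T\ge l\}.$$
Lemma 5, applied to the odd blocks with $N=\tau/2$, shows that $O_l$ is dense in every segment of $Q$. By Baire's theorem, $\bigcap_lO_l$ is residual in $Q$ and meets every segment. Its image under $\pi$ is thus an $(n-1)$-dimensional cube, so its dimension is at least $n-1$. Countably many boxes cover $\Omega$, which gives the residual statement. ∎

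## 5 Closed-loop Target

A system operator may set targets according to what the users have delivered in the past. We show that such feedback restores the rate $\sqrt T$ at almost every profile.

**Theorem 3.** *(i) For every $p\in[0,1]^n$, every closed-loop rule with targets in $(0,\bar D]$ and every $T\ge2$, CUCB-Avg satisfies*
$$\mathrm{Regret}_p(T)\le\bar M\Big(n+\frac{2n}{\alpha-2}+\frac{\alpha n\log T}{2\epsilon_1^2}\Big)+2n\sqrt T .$$

*(ii) There is a deterministic closed-loop rule with $D_t\le n+1/2$ such that, for every algorithm,*
$$\dim\{p:\ \mathrm{Regret}_p(T)=o(\sqrt T)\}\le n-1 .$$

**Comparison with target sequences.** Under a target sequence, the profiles on which CUCB-Avg has regret exponent $1/2$ form a set of dimension at most $n-1$. Under the rule in (ii), it is the profiles with regret $o(\sqrt T)$ that are confined to such a set. The rule uses no prior knowledge of the profile or of the algorithm.

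### 5.1 Proof of Theorem 3

(i) Take $\epsilon=\epsilon_1$. By (3), the irregular rounds give the first term. By Lemma 2(b), a regular round costs at most $2\sum_{i\in S_t}|\bar p_i(t-1)-p_i|$. The counts $T_i(t-1)$ are distinct over the rounds that select user $i$. So the expected cost of all regular rounds is at most
$$2\sum_{i=1}^n\sum_{m=1}^T\mathbb E|\bar Y_{i,m}-p_i|\le n\sum_{m=1}^Tm^{-1/2}\le2n\sqrt T .$$

(ii) **The rule.** Set $c_1=c_2=0$. For block $m\ge2$, write $T=2^m$ and $L=T/4$. The first $L$ rounds of the block are *test rounds*, with $c_t=n$. Let $z$ be the largest total reduction delivered by a single user during these rounds, divided by $L$. In the $u$th of the remaining $L$ rounds, set
$$c_t=z+\frac{8u/L-4}{\sqrt L},$$
clipped to $[0,n]$.

**Step 1: reduction to pairs of profiles.** Fix a box $Q$ with $k=1$ and constant $g$. Put $\eta=10^{-6}g^4$ and
$$A_l=\{p\in Q:\ \mathrm{Regret}_p(T)\le\eta\sqrt T\ \text{ for all }T\ge l\}.$$
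It suffices to prove that $\dim A_l\le n-1$ for all $Q$ and $l$. We show that, for some $\delta_0>0$, no $p,q\in A_l$ satisfy
$$0<\delta:=q_1-p_1\le\delta_0,\qquad\|q-p\|_2\le2\delta. \tag{4}$$
Then any two points of $A_l$ at distance at most $\delta_0$ have $|q_1-p_1|\le\|q-p\|_2/2$. So $\pi$ is bi-Lipschitz on each piece of $A_l$ of diameter at most $\delta_0$, and the dimension bound follows.

Suppose that (4) holds. Choose $T=2^m$ with $g/16<\delta\sqrt T\le g/8$, and consider block $m$. By taking $\delta_0$ small, we can make $T$ as large as needed in terms of $n$, $g$ and $l$. The right side of (1) is at most $1/4$.

**Step 2: the rule locates the threshold.** Let $\bar X_i$ be the average of $X_{t,i}$ over the test rounds, whether observed or not. Let $\xi$ be the sum of $n-|S_t|$ over these rounds. By (2), $r_p(S,n)\ge2g(n-|S|)$, so $\mathbb E_p\xi\le\eta\sqrt L/g$. The inequalities of Markov and Chebyshev give
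$$\mathbb P_p(\xi>\sqrt L)\le\frac18,\qquad\mathbb P_p\Big(|\bar X_1-p_1|>\frac2{\sqrt L}\Big)\le\frac1{16},\qquad\mathbb P_p\Big(\max_{i\ge2}\bar X_i>p_1\Big)\le\frac{n}{4Lg^2}\le\frac1{16}.$$
Since $|z-\max_i\bar X_i|\le\xi/L$, the event $G=\{|z-p_1|\le3/\sqrt L\}$ has $\mathbb P_p(G)\ge3/4$.

**Step 3: one of the two profiles has large regret.** On $G$, the last $L$ values of $c_t$ cross $[p_1,q_1]$ in steps of $8L^{-3/2}$. At least
$$N=\lfloor\delta L^{3/2}/24\rfloor\ge\delta T^{3/2}/200$$
of them fall in its middle third. By Lemma 1, in such a round the set $\{1\}$ costs at least $2g^2\delta/3$ under $p$, and every other set costs at least $2g^2\delta/3$ under $q$.

On $G$, let $V$ be the fraction of the first $N$ such rounds with $S_t=\{1\}$. By (1),
$$\mathbb E_p[V1_G]+\mathbb E_q[(1-V)1_G]\ge\mathbb P_p(G)-\tfrac14\ge\tfrac12 .$$
Therefore
$$\mathrm{Regret}_p(T)+\mathrm{Regret}_q(T)\ge\frac{g^2\delta N}{3}\ge\frac{g^4\sqrt T}{600\cdot256}>2\eta\sqrt T .$$
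This contradicts $p,q\in A_l$. ∎

## 6 Conclusion

Exogenous time-varying targets raise the regret at almost every profile by little more than a factor $\log\log T$. Regret exponent $\gamma$ is confined to a set of codimension at least $2\gamma$, and CUCB-Avg meets both limits without modification. Feedback from responses to targets can raise the rate to $\sqrt T$ almost everywhere. We do not know the corresponding law when users have different load sizes or when only the total response is observed.

## Appendix

### A Proof of Lemma 1

The function $f(c)=F_p(S,c)-F_p([k],c)$ is affine in $c$. By the offline result of LHL and continuity, it equals $r_p(S,c)\ge0$ on $[P_{k-1},P_k]$. Put $w=\sum_{i\in S}p_i-P_k$. At the midpoint of this interval,
$$f(P_k-p_k/2)=w^2+p_kw-\sum_{i\in S}p_i^2+\sum_{i\le k}p_i^2=w^2+\sum_{i\in S\triangle[k]}p_i\,|p_i-p_k| .$$
If $S\triangle[k]=\{k\}$, then $w^2=p_k^2\ge g(p)^2$. Otherwise the last sum is at least $g(p)^2$. Interpolating between the midpoint and the nearer endpoint, which are $p_k/2\le1/2$ apart, gives the claim. ∎

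### B Proof of Lemma 2

(a) In a regular round, $U_i(t)\ge p_i$ for all $i$. For $j\in S_t$ we also have $|\bar p_j(t-1)-p_j|<\epsilon$ and $U_j(t)<p_j+2\epsilon\le p_j+\Delta$. So every user $i$ with $p_i>p_j$ is ranked before $j$, which proves (a). It follows that
$$|\hat P_k-P_k|\le\sum_{i\le k}|\bar p_{\sigma(i)}(t-1)-p_{\sigma(i)}|\le k\epsilon\le\beta\qquad\text{for }k\le k_t. \tag{5}$$

(b) Write $c=c_t$. If $c<0$, then $S_t=\emptyset$ is optimal. Otherwise $k_t\ge1$ and $\hat P_{k_t-1}\le c$, and $\hat P_{k_t}>c$ unless $k_t=n$.

By (2), the increments $F_p([k+1],c)-F_p([k],c)=2p_{k+1}(P_k-c)$ are first nonpositive and then nonnegative. Together with (a) and the offline result, this gives
$$r_p(S_t,c)=\sum_{0\le k<k_t}2p_{k+1}(P_k-c)_++\sum_{k_t\le k<n}2p_{k+1}(c-P_k)_+ .$$

Consider a term with $p_{k+1}>0$. If $k\le k_t-2$, then $P_k\le P_{k_t-1}-\beta\le\hat P_{k_t-1}\le c$. If $k\ge k_t+1$, then $P_k\ge P_{k_t}+\beta\ge\hat P_{k_t}>c$. In both cases the term vanishes.

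Only $k=k_t-1$ and $k=k_t$ remain, and these two terms cannot both be positive. A positive term has $\hat P_k\le c<P_k$ in the first case and $P_k<c<\hat P_k$ in the second. Either way $k\in[n-1]$ and $|c-P_k|\le|\hat P_k-P_k|$, so (5) gives (b).

(c) Suppose that $k_t<k$. Then $k_t\le n-2$, and by (5) and $\beta\ge n\epsilon_1$,
$$c_t<\hat P_{k_t}\le P_k-\beta+(n-2)\epsilon_1\le P_k-2\epsilon_1 .$$
This contradicts the hypothesis. So $k_t\ge k$, and (a) gives $[k]\subseteq S_t$. ∎

### C Proof of Proposition 1

Draw $p$ uniformly from $[0,1]^n$. A union bound gives $\mathbb P(\epsilon_1<h)\le3n^2h$. Let $h$ be the largest power of $1/2$ with $3n^2h\le\eta/2$.

For some user $i$, the threshold $P_k$ equals $p_i$ plus the sum of the $k-1$ largest other coordinates. For each fixed $i$ this variable has density at most $1$, so $P_k$ has density at most $n$. Lemma 4, applied with $s=1$ to half of Lebesgue measure on $[0,n]$, gives $\mathbb E\,\varphi_{h,j}(P_k)\le12n^4/(hj)$.

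The last term in Lemma 3 therefore has mean at most $48n^6(1+\log T)/h$. By Markov's inequality, it exceeds $2/\eta$ times this value with probability at most $\eta/2$. Outside the two exceptional events, Lemma 3 gives the claim. ∎

## References

Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C. and Sanghavi, S. (2023). Finite-time logarithmic Bayes regret upper bounds. arXiv:2306.09136.

Beresnevich, V. and Velani, S. (2006). A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures. *Annals of Mathematics* 164, 971–992.

Chen, X., Nie, Y. and Li, N. (2020). Online residential demand response via contextual multi-armed bandits. arXiv:2003.03627.

Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. *Annals of Statistics* 1, 862–871.

Goldenshluger, A. and Zeevi, A. (2009). Woodroofe's one-armed bandit problem revisited. *Annals of Applied Probability* 19, 1603–1633.

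Lai, T. L. (1987). Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics* 15, 1091–1114.

Lesage-Landry, A. and Taylor, J. A. (2017). Setpoint tracking with partially observed loads. arXiv:1709.04077.

Li, P., Wang, H. and Zhang, B. (2017). A distributed online pricing strategy for demand response programs. arXiv:1702.05551.

Li, Y., Hu, Q. and Li, N. (2020). A reliability-aware multi-armed bandit approach to learn and select users in demand response. arXiv:2003.09505.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Vovk, V. (2009). Superefficiency from the vantage point of computability. *Statistical Science* 24, 73–86.

Woodroofe, M. (1979). A one-armed bandit problem with a concomitant variable. *Journal of the American Statistical Association* 74, 799–806.
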